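\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.96in]{geometry}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Loss of $L^1$ norm under the heat flow]{The short time loss of $L^1$ norm under the heat flow for band limited functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider real functions on the Hamming cube whose spectrum lies in a fixed finite set of positive levels. We prove that the fraction of the $L^1$ norm which the heat flow must remove in time $t\le1$, in all dimensions, is comparable to an integer power of $t$. For the levels $1,\dots,k$ the power is $\lceil k/2\rceil$. In Gauss space we find the power for every interval of levels $d,\dots,k$; in particular, there is a dimension free $L^1$ spectral gap exactly when $k<3d$. On the cube the gap is present if $k-d<d^{1/3}/35$ and absent if $k-d\ge14\sqrt d$.
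\end{abstract}
\maketitle

\section{Introduction}

Equip $\{-1,1\}^n$ with the uniform probability measure $\mu$, and write $\bE$ for the expectation. All functions in this paper are real. Each of them has an expansion $f=\sum_S\hat f(S)x^S$ in the monomials $x^S=\prod_{i\in S}x_i$. Let $\Pi_af$ be the part of this sum with $|S|=a$. The Laplacian and the heat semigroup are
$$
\Delta=-N,\qquad N=\sum_a a\,\Pi_a,\qquad P_t=e^{t\Delta}=\sum_a e^{-at}\Pi_a .
$$
A \emph{band} is a finite nonempty set $\Lambda$ of positive integers, and $f$ has \emph{spectrum in $\Lambda$} if $\Pi_af=0$ for $a\notin\Lambda$. We write $[d,k]=\{d,\dots,k\}$. The same notation is used in Gauss space, where $N$ is the Ornstein--Uhlenbeck operator on $\bR^n$ and $\Pi_a$ projects onto the Hermite polynomials of degree $a$.

We say that $\Lambda$ has an \emph{$L^1$ spectral gap} if there is $c>0$, independent of $n$, such that
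\begin{equation}\label{gap}
\|P_tf\|_1\le e^{-ct}\|f\|_1,\qquad t\ge0,
\end{equation}
for all $f$ with spectrum in $\Lambda$.

\medskip

In $L^p$, $1<p<\infty$, the analogous estimate holds for every function of mean zero \cite{HMO}. At $p=1$, Li and Volberg \cite{LV}, following the Euclidean work \cite{Li}, proved it on every band with $\Delta$ replaced by $-(-\Delta)^\gamma$, $0<\gamma<1$. They also showed that $\gamma=1$ cannot be included: the Gaussian polynomial $y^3$, which has spectrum $\{1,3\}$, loses only $O(t^2)$ of its norm in time $t$.

This example suggests a question. \emph{How much norm must a band limited function lose, and how does the answer depend on the band?} Put
$$
\delta_t(f)=\|f\|_1-\|P_tf\|_1,\qquad \omega_\Lambda(t)=\inf\delta_t(f),
$$
where the infimum is over all $n$ and all $f$ on $\{-1,1\}^n$ with spectrum in $\Lambda$ and $\|f\|_1=1$. Let $\omega^G_\Lambda$ be the same quantity in Gauss space.

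\medskip

In Theorem \ref{order} we show that every band has positive integers $\kappa(\Lambda)$, $\kappa^G(\Lambda)$ for which
\begin{equation}\label{kappa}
\omega_\Lambda(t)\asymp t^{\kappa(\Lambda)},\qquad \omega^G_\Lambda(t)\asymp t^{\kappa^G(\Lambda)},\qquad 0<t\le1,
\end{equation}
with constants depending only on $\Lambda$. Theorems \ref{order} and \ref{gauss} give the values
$$
\kappa([1,k])=\Big\lceil\frac k2\Big\rceil,\qquad \kappa^G([d,k])=\Big\lfloor\frac{k+d}{2d}\Big\rfloor .
$$
By the semigroup property, \eqref{gap} holds exactly when the exponent is $1$. Thus \emph{in Gauss space the band $[d,k]$ has an $L^1$ spectral gap if and only if $k<3d$}.

On the cube the gap disappears much earlier. By Theorem \ref{narrow}, the band $[d,k]$ has it if $k-d<d^{1/3}/35$, and does not have it if $k-d\ge14\sqrt d$. The positive half comes from an uncertainty principle, Theorem \ref{unc}:
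$$
\|(\Delta+\lambda)g\|_2\ge\tfrac1{70}\lambda^{1/3}\|g\|_2\qquad\text{for all } g\ge0,\ \lambda\ge1 .
$$
The exponent $1/3$ in this inequality is optimal.

\begin{remark}
On the cube we do not decide the widths between $d^{1/3}$ and $d^{1/2}$. The lower bounds in \eqref{kappa} are proved by contradiction, and we do not estimate how their constants depend on $\Lambda$.
\end{remark}

Other work on restricted spectra is mostly about the growth of constants with the degree. Eskenazis and Ivanisvili \cite{EI} bounded $\|\Delta f\|_p$ from below on narrow bands. Heilman and Ivanisvili \cite{HI} showed that for $p<2$ the rate of decay on levels above $d$ is not proportional to $d$. Bounds for the generator do not detect the effect studied here: $\|\Delta f\|_1\asymp\|f\|_1$ on every fixed band, including $\{1,3\}$. The modification of kernels in \cite{Li,LV} cannot give \eqref{gap} on three consecutive levels either. It would give the same estimate in $L^\infty$, where it is false (Subsection \ref{exinfty}).

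\medskip

Unless specified otherwise, $C,c>0$ depend only on the band or on the bound $k$ for the degree. We use two consequences of hypercontractivity \cite[Chapters 9 and 11]{OD}, valid on the cube and in Gauss space:
\begin{equation}\label{hyper}
\|f\|_4\le C\|f\|_1\quad(\deg f\le k),\qquad \|\Pi_ag\|_2\le(p-1)^{-a/2}\|g\|_p\quad(1<p\le2).
\end{equation}
All our lower bounds for the loss start from the estimate in the next section. The examples are collected in Section \ref{examples}.

\section{One sign function for all times}

Let $X_t$ be the Markov process with semigroup $P_t$, and let $\bE_x$ refer to the start at $x$. Put
$$
m(\alpha,\beta)=\tfrac12\big(|\alpha|+|\beta|-|\alpha+\beta|\big).
$$
This equals $\min(|\alpha|,|\beta|)$ if $\alpha\beta<0$, and $0$ otherwise.

\begin{lemma}\label{mid}
For the stationary process, on the cube or in Gauss space, and for $g\in L^1$,
$$
\bE\, m\big(g(X_0),g(X_{2t})\big)\le\delta_t(g).
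$$
\end{lemma}

\begin{proof}
Condition on $X_t$. By reversibility, $\bE|g(X_0)+g(X_{2t})|\ge2\|P_tg\|_1$.
\end{proof}

The next lemma says that a short initial piece of the path has little influence on a polynomial evaluated at the end of the path. It holds at every starting point.

\begin{lemma}\label{conc}
Let $f$ have degree at most $k$ on $\{-1,1\}^n$. Let $M\ge1$ be an integer, $0<s\le1$ and $0<b\le s/(2M)$. Then for every $x$
$$
\bE_x\big|P_{s-b}f(X_b)-P_sf(x)\big|\le6k^2M^{-1/2}\,P_s|f|(x).
$$
\end{lemma}

\begin{proof}
Let $\eta_i$ and $\zeta_i$ be the indicators that the $i$-th coordinate of $X_s$, respectively of $X_b$, differs from $x_i$. The pairs $(\eta_i,\zeta_i)$ are independent. The random variable $F=f(X_s)$ is a polynomial of degree at most $k$ in $\eta$, and $P_{s-b}f(X_b)=\bE[F|\zeta]$. Norms and expectations in this proof refer to these variables, so $\|F\|_1=P_s|f|(x)$.

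Partition the indices into blocks $B_1,\dots,B_M$, possibly empty. Let $E_l$ denote integration in $\eta_{B_l}$, and put $F_l=\bE[F|\eta_{B_l}]-\bE F$. The $L^1$-valued polynomial
$$
u\mapsto\prod_{l=1}^M\big(E_l+u(I-E_l)\big)F
$$
has degree at most $k$ and norm at most $\|F\|_1$ on $[0,1]$. Its derivative at $0$ is $\sum F_l$. Markov's inequality for polynomials gives $\|\sum F_l\|_1\le2k^2\|F\|_1$. The $F_l$ are independent and centered, so symmetrization and Khinchin's inequality give
$$
\sum_l\|F_l\|_1\le\sqrt M\,\Big\|\Big(\sum_lF_l^2\Big)^{1/2}\Big\|_1\le2\sqrt{2M}\,\Big\|\sum_lF_l\Big\|_1\le6k^2\sqrt M\,\|F\|_1 .
$$
Now assign the indices to the blocks independently and uniformly at random. For $B=B_1$ we obtain
\begin{equation}\label{erase}
\big\|\bE[F|B,\eta_B]-\bE F\big\|_1\le6k^2M^{-1/2}\|F\|_1 .
\end{equation}

We have $\bP(\zeta_i=1)\le b/2$, and each value of $\eta_i$ has probability at least $(1-e^{-s})/2\ge s/4$. Hence $\bP(\zeta_i=1|\eta_i)\le1/M$. The law of $(\eta,\zeta)$ can therefore be realized as follows. For $i\notin B$ put $\zeta_i=0$. For $i\in B$ put $\zeta_i=1$ with probability $M\bP(\zeta_i=1|\eta_i)$, using independent randomness. Then $\bE[F|\zeta]=\bE\big[\bE[F|B,\eta_B]\,\big|\,\zeta\big]$, and the lemma follows from \eqref{erase} by Jensen's inequality.
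\end{proof}

\begin{prop}\label{key}
Let $f$ have degree at most $k$ on $\{-1,1\}^n$, $k\ge1$, and let $0<t\le1$. There is a function $h$ with values $\pm1$ such that, for every $s\ge0$ and every integer $j\ge0$,
\begin{equation}\label{keyeq}
\delta_s(f)\le\big\|P_s|f|-hP_sf\big\|_1\le C\big(t^{-j}\delta_t(f)+s^{j+1}\|f\|_1\big).
\end{equation}
\end{prop}

\begin{proof}
Take $M=(48k^2)^2$ and $s_i=t-it/(4Mk)$, $0\le i\le k$. Let $s<s'$ be two of these times, and $b=s'-s$. Then $b\le s'/(2M)$. For a fixed $x$ write $\alpha=P_sf(x)$ and $\beta=P_{s'}f(x)$. We claim that
$$
m(\alpha,\beta)\le\big(P_{s'}|f|(x)-|\beta|\big)+4\,\bE_x\,m\big(\alpha,P_sf(X_b)\big).
$$
If $P_{s'}|f|(x)\ge2|\beta|$, the first term suffices. Otherwise Lemma \ref{conc} gives $\bE_x|P_sf(X_b)-\beta|\le|\beta|/4$. So $|P_sf(X_b)-\beta|\le|\beta|/2$ with probability at least $1/2$. On that event $m(\alpha,P_sf(X_b))\ge m(\alpha,\beta)/2$, which proves the claim.

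Average over $x$, and use Lemma \ref{mid} and the fact that $\|P_sf\|_1$ is nonincreasing in $s$:
\begin{equation}\label{pairs}
\bE\,m(P_sf,P_{s'}f)\le\delta_{s'}(f)+4\delta_{b/2}(P_sf)\le5\delta_t(f).
\end{equation}
Among the numbers $P_{s_i}f(x)$ choose one of largest modulus, and let $h(x)$ be its sign (or $1$ if all vanish). For each $i$,
\begin{equation}\label{hsign}
|P_{s_i}f|-hP_{s_i}f\le2\sum_{i'\ne i}m(P_{s_i}f,P_{s_{i'}}f).
\end{equation}

Since $P_s|f|\ge|P_sf|$, the middle term of \eqref{keyeq} equals
$$
\Psi(v):=\|f\|_1-\bE[hP_sf],\qquad v=1-e^{-s}.
$$
This gives the first inequality in \eqref{keyeq}. The function $\Psi(v)=\sum_l\psi_lv^l$ is a polynomial of degree at most $k$. By \eqref{pairs} and \eqref{hsign}, $0\le\Psi\le(1+10k)\delta_t(f)$ at $k+1$ points of $[0,t]$ which are at least $ct$ apart. Lagrange interpolation yields $|\psi_l|\le Ct^{-l}\delta_t(f)$. Also $0\le\Psi\le2\|f\|_1$ on $[0,1]$, so $|\psi_l|\le C\|f\|_1$. Use the first bound for $l\le j$, the second for $l>j$, and $v\le\min(s,1)$.
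\end{proof}

\begin{remark}\label{clt}
In a Gaussian polynomial, replace each monic Hermite polynomial $\operatorname{He}_a(y_i)$ by $a!M^{-a/2}$ times the $a$-th elementary symmetric polynomial in an $i$-th group of $M$ signs. This standard substitution preserves the levels, and $L^1$ norms converge as $M\to\infty$; see for instance \cite[Section 2]{HI}. Hence $\omega_\Lambda\le\omega^G_\Lambda$. Also, the inequality between the two outer terms of \eqref{keyeq} holds in Gauss space.
\end{remark}

\section{Band spectrum on the Hamming cube. The order of the loss}

\begin{theorem}\label{order}
For every band $\Lambda$ there are integers $1\le\kappa^G(\Lambda)\le\kappa(\Lambda)$ for which \eqref{kappa} holds. If $\Lambda$ is covered by $j$ pairs of consecutive positive integers, then $\kappa(\Lambda)\le j$. Moreover, $\kappa([1,k])=\lceil k/2\rceil$. In particular, every $f$ on $\{-1,1\}^n$ with degree at most $k$ and mean zero satisfies
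$$
\|P_tf\|_1\le\big(1-c_k\,t^{\lceil k/2\rceil}\big)\|f\|_1,\qquad0\le t\le1,
$$
with $c_k>0$ independent of $n$, and the exponent cannot be lowered.
\end{theorem}

The point of the proof is that a small loss forces the spectra of $f$ and $|f|$ to have almost the same low moments.

\subsection{The spectrum of $|f|$}

\begin{lemma}\label{moments}
Let $j\ge1$ and $\inf_{0<t\le1}t^{-j}\omega_\Lambda(t)=0$. Then there are functions $f_l$ on cubes, with spectrum in $\Lambda$ and $\|f_l\|_1=1$, for which all the limits
$$
\rho_a=\lim_l\|\Pi_af_l\|_2^2,\qquad\pi_a=\lim_l\big\|\Pi_a|f_l|\big\|_2^2
$$
exist, and
\begin{equation}\label{match}
\sum_{a\ge0}Q(a)\pi_a=\sum_{a\in\Lambda}Q(a)\rho_a\qquad\text{for every polynomial $Q$ of degree at most }2j .
\end{equation}
The series converges absolutely.
\end{lemma}

\begin{proof}
Proposition \ref{key} provides normalized $f_l$ and sign functions $h_l$ with
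\begin{equation}\label{flat}
\limsup_l\big\|P_s|f_l|-h_lP_sf_l\big\|_1\le Cs^{j+1},\qquad s\ge0 .
\end{equation}
By \eqref{hyper} the $f_l$ are bounded in $L^4$. After passing to a subsequence, all the limits $\rho_a,\pi_a$ exist.

It suffices to treat $Q=q^2$, where $q$ is real and $\deg q\le j$, because these squares span the polynomials of degree at most $2j$. Constants may now depend on $q$ and $j$. For $0<s\le1$ put
$$
R_s=\frac{I-P_s}s,\qquad v_l=h_l\,q(N)f_l,\qquad w_{l,s}=q(R_s)|f_l| .
$$
The $v_l$ are bounded in $L^4$. The operator $q(R_s)$ is a combination of $P_0,P_s,\dots,P_{js}$ with coefficients $O(s^{-j})$, and $\|q(R_s)f_l-q(N)f_l\|_2\le Cs$. Thus \eqref{flat} gives
\begin{equation}\label{vw}
\limsup_l\|v_l-w_{l,s}\|_1\le Cs,\qquad\|v_l-w_{l,s}\|_2\le Cs^{-j}.
\end{equation}
Interpolate, giving the weight $1/(2j+2)$ to the second estimate. For some $p=p(j)>1$ we get $\limsup_l\|v_l-w_{l,s}\|_p\le C\sqrt s$. By \eqref{hyper}, $\Pi_a$ is bounded from $L^p$ to $L^2$, and
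$$
\Pi_aw_{l,s}=q\Big(\frac{1-e^{-as}}s\Big)\Pi_a|f_l| .
$$
Letting $l\to\infty$ and then $s\to0$, we find
\begin{equation}\label{level}
\lim_l\|\Pi_av_l\|_2^2=q(a)^2\pi_a\qquad\text{for every }a.
\end{equation}

It remains to see that no mass of $v_l$ escapes to high levels. Taking the modulus does not increase the Dirichlet form, so $\langle N|f_l|,|f_l|\rangle\le C$. Hence $\|(I-P_\tau)w_{l,s}\|_2\le Cs^{-j}\sqrt\tau$, and by \eqref{vw}
$$
\limsup_l\|(I-P_\tau)v_l\|_1\le C\big(s+s^{-j}\sqrt\tau\big).
$$
As $s$ is arbitrary, the left side tends to $0$ with $\tau$. The $L^4$ bound gives the same conclusion for the $L^2$ norm. Taking $\tau=1/A$, we see that $\limsup_l\sum_{a\ge A}\|\Pi_av_l\|_2^2\to0$ as $A\to\infty$. We may therefore sum \eqref{level}:
$$
\sum_aq(a)^2\pi_a=\lim_l\|v_l\|_2^2=\lim_l\|q(N)f_l\|_2^2=\sum_aq(a)^2\rho_a .
$$
\end{proof}

\subsection{Proof of Theorem \ref{order}}

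Let the pairs $\{a_i,a_i+1\}$, $1\le i\le j$, with $a_i\ge1$, cover $\Lambda$. As in the linear programming bounds of coding theory \cite[Chapter 17]{MS}, consider
$$
Q(a)=\prod_{i=1}^j(a-a_i)(a-a_i-1).
$$
This polynomial vanishes on $\Lambda$, is nonnegative on the integers, and is positive at $0$. In Lemma \ref{moments} we have $\pi_0=1$, so the left side of \eqref{match} would be positive and the right side zero. Therefore $\omega^G_\Lambda(t)\ge\omega_\Lambda(t)\ge ct^j$ on $(0,1]$.

Let $\kappa$ be the least nonnegative integer with $\inf_{0<t\le1}t^{-\kappa}\omega_\Lambda(t)>0$. We have just shown that it exists. It is positive, because $\omega_\Lambda(t)\to0$ as $t\to0$. By \eqref{keyeq} with exponent $\kappa-1$,
$$
\omega_\Lambda(s)\le C\Big(\inf_{0<t\le1}t^{1-\kappa}\omega_\Lambda(t)+s^\kappa\Big)=Cs^\kappa .
$$
This proves \eqref{kappa} on the cube. By Remark \ref{clt} the same argument applies in Gauss space, and $\kappa^G\le\kappa$.

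Finally, $[1,k]$ is covered by $\lceil k/2\rceil$ pairs. The example in Subsection \ref{exorder} shows that $\kappa([1,k])\ge\lceil k/2\rceil$. \qed

\section{Band spectrum in Gauss space. The condition $k<3d$}

\begin{theorem}\label{gauss}
For integers $1\le d\le k$ we have $\kappa^G([d,k])=\lfloor(k+d)/(2d)\rfloor$. In particular, the Ornstein--Uhlenbeck semigroup satisfies \eqref{gap} on $[d,k]$, with some $c=c(d,k)>0$ independent of the dimension, if and only if $k<3d$.
\end{theorem}

On the line the number $3d$ has a simple explanation. A nonzero polynomial orthogonal to all degrees below $d$ changes sign at least $d$ times, and its loss is $o(t)$ only if each of these zeros is at least triple. To get a dimension free result, we transfer this argument to a sphere of large but fixed dimension.

\subsection{Polynomials on a sphere}

Let $\mathbb S$ be the unit sphere of $\bR^M$, $M\ge3$, with its uniform probability measure. Let $R=\bR[z]/(|z|^2-1)$ be the ring of polynomial functions on $\mathbb S$. The degree of an element is the least degree of a representative. A representative has least degree exactly when its top homogeneous part is not divisible by $|z|^2$. Since $|z|^2$ is irreducible, degrees add under multiplication.

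It is classical that $R$ is a unique factorization domain \cite{Sw}. (This follows from Nagata's criterion: $1-z_M$ is prime, and stereographic projection identifies $R[(1-z_M)^{-1}]$ with a localization of a polynomial ring.)

For $p\in R$, let $I_\theta(p)$ be the average of $m(p(z),p(z'))$ over pairs $z,z'\in\mathbb S$ at angle $\theta$.

\begin{lemma}\label{factor}
Let $j\ge1$, and let $p\in R$ be nonzero, with $\deg p\le k$ and $\liminf_{\theta\to0}\theta^{-2j}I_\theta(p)=0$. Then there is a nonzero $g\in R$ such that $pg\ge0$ and $\deg g\le k/(2j+1)$.
\end{lemma}

\begin{proof}
Let $u$ be a prime factor of $p$ which has odd multiplicity $r$ and takes both signs. Write $p=u^rw$. There is a rotation field $\Omega=z_a\partial_b-z_b\partial_a$ with $\Omega u\ne0$. The function $\Omega u$ is orthogonal to $u$ and has degree at most $\deg u$, so $u$ does not divide it. Hence $u$ does not divide $w\,\Omega u$.

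It follows that the algebraic set $\{u=w\,\Omega u=0\}$ has codimension at least two in $\mathbb S$, and does not disconnect $\mathbb S$. The set $\{u=0\}$ does. So $u$ has a zero at which $w\ne0$ and $\Omega u\ne0$. Near this point $p$ changes sign across a smooth hypersurface, and $|p|$ is comparable to the $r$-th power of the distance to it.

For small $\theta$, a random pair at angle $\theta$ lies in this neighborhood, on opposite sides of the hypersurface and at distances at least $\theta/4$ from it, with probability at least $c(p)\theta$. Thus $I_\theta(p)\ge c'(p)\theta^{r+1}$. The hypothesis gives $r+1>2j$. Since $r$ is odd, $r\ge2j+1$.

Let $g$ be the product of all such primes $u$, each taken once. Then $(2j+1)\deg g\le k$. Every prime of odd multiplicity in $pg$ has constant sign, so either $g$ or $-g$ is as required.
\end{proof}

\begin{lemma}\label{product}
There is $b_k>0$, independent of $M$, such that $\|pg\|_1\ge b_k\|p\|_2\|g\|_2$ for all $p,g\in R$ of degree at most $k$.
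\end{lemma}

\begin{proof}
Let $z,z'$ be independent uniform points of $\mathbb S$. The great circle $\Gamma$ through them is uniformly distributed, and $p,g$ are trigonometric polynomials of degree at most $k$ on it. By compactness, the mean of $|pg|$ over $\Gamma$ is at least
$$
c\,\max_\Gamma|p|\,\max_\Gamma|g|\ge c\,|p(z)|\,|g(z')| .
$$
Averaging gives $\|pg\|_1\ge c\|p\|_1\|g\|_1$. A spherical harmonic $Y$ of degree $a$ satisfies $\|Y\|_4\le3^{a/2}\|Y\|_2$ in every dimension \cite{Be}. With H\"older's inequality this gives $\|p\|_2\le C\|p\|_1$, and likewise for $g$.
\end{proof}

\subsection{Proof of Theorem \ref{gauss}}

Put $j=\lfloor(k+d)/(2d)\rfloor$, so that
$$
(2j-1)d\le k<(2j+1)d .
$$
Subsection \ref{exorder} shows that $\kappa^G([d,k])\ge j$. Suppose that this inequality is strict. By Remark \ref{clt} there are Gaussian polynomials $f_l$ with spectrum in $[d,k]$ such that
\begin{equation}\label{gflat}
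\|f_l\|_2=1,\qquad\limsup_l\delta_s(f_l)\le Cs^{j+1}\quad(s\ge0).
\end{equation}
Here we have normalized in $L^2$ instead of $L^1$, which only decreases $\delta_s$.

We use the substitution from the dimension reduction of Ghazi, Kamath and Raghavendra \cite{GKR}. Let $G_1,\dots,G_M$ be independent standard Gaussian vectors in the domain of $f_l$, and put
$$
p_l(z)=f_l(z_1G_1+\dots+z_MG_M),\qquad z\in\mathbb S .
$$
This is a random element of $R$ of degree at most $k$, and
$$
\bE\,p_l(z)p_l(z')=\sum_{a=d}^k\|\Pi_af_l\|_2^2\,(z\cdot z')^a .
$$
Let $L$ be the orthogonal projection of $L^2(\mathbb S)$ onto the polynomials of degree less than $d$. Expand $y^a=\sum_b\beta_{ab}\mathcal C_b(y)$ in the Gegenbauer polynomials of $\mathbb S$, normalized by $\mathcal C_b(1)=1$. The kernel $\mathcal C_b(z\cdot z')$ defines a multiple of the projection onto harmonics of degree $b$, with trace one. Hence
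$$
\bE\|Lp_l\|_2^2=\sum_{a=d}^k\|\Pi_af_l\|_2^2\sum_{b<d}\beta_{ab}.
$$
As $M\to\infty$ we have $\mathcal C_b(y)\to y^b$, so $\beta_{ab}\to0$ for $b<a$. We can therefore fix $M$ so that $\bE\|Lp_l\|_2^2\le b_k^2/2$ for all $l$.

Now the $p_l$ take values in one finite dimensional space, $\bE\|p_l\|_2^2=1$, and $\bE\|p_l\|_2^4\le\|f_l\|_4^4\le C$. A subsequence converges in law to a random polynomial $p$, and uniform integrability gives
\begin{equation}\label{limit}
\bE\|p\|_2^2=1,\qquad\bE\|Lp\|_2^2\le b_k^2/2 .
\end{equation}
If $\cos\theta=e^{-2s}$, then $\bE I_\theta(p_l)\le\delta_s(f_l)$ by Lemma \ref{mid}. By \eqref{gflat}, $\bE I_\theta(p)\le C\theta^{2j+2}$ for small $\theta$. Fatou's lemma shows that $\liminf_{\theta\to0}\theta^{-2j}I_\theta(p)=0$ almost surely.

For such a $p\ne0$, Lemma \ref{factor} gives $g\ne0$ with $pg\ge0$ and $\deg g<d$. By Lemma \ref{product},
$$
b_k\|p\|_2\|g\|_2\le\langle p,g\rangle=\langle Lp,g\rangle\le\|Lp\|_2\|g\|_2 .
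$$
Thus $\|Lp\|_2\ge b_k\|p\|_2$ almost surely, which contradicts \eqref{limit}. \qed

\section{Narrow bands on the Hamming cube and their spectral gap}

\begin{theorem}\label{narrow}
Let $1\le d\le k$ be integers. On the Hamming cube the band $[d,k]$ has an $L^1$ spectral gap if $k-d<d^{1/3}/35$. It has none if $k-d\ge14\sqrt d$.
\end{theorem}

By Lemma \ref{moments}, a narrow band without a gap would produce nonnegative functions with a narrowly concentrated spectrum. We first find how narrow such a spectrum can be.

\subsection{An uncertainty principle for nonnegative functions}

\begin{theorem}\label{unc}
For every $n$, every $g:\{-1,1\}^n\to[0,\infty)$ and every $\lambda\ge1$,
$$
\|(N-\lambda)g\|_2\ge\tfrac1{70}\lambda^{1/3}\|g\|_2 .
$$
No such dimension free inequality holds with a larger power of $\lambda$.
\end{theorem}

The proof uses the ground state transform and a discrete form of the Bochner argument behind gradient estimates for positive eigenfunctions \cite{CY}. Sharpness is shown in Subsection \ref{exunc}.

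\begin{proof}
\emph{Step 1. Choice of $g$.} Let $g_0$ minimize $\|(N-\lambda)g_0\|_2$ among nonnegative unit vectors, and let $\sigma_0$ be the minimum. The constant function shows that $\sigma_0\le\lambda$. Perturbing $g_0$ by a positive point mass gives $(N-\lambda)^2g_0\ge\sigma_0^2g_0\ge0$ everywhere.

The operator $(N+\lambda)^{-1}=\int_0^\infty e^{-\lambda t}P_t\,dt$ has a strictly positive kernel. For $g_1=(N+\lambda)^{-1}g_0$ we have
$$
1=\langle g_1,(N+\lambda)g_0\rangle\le3\lambda\|g_1\|_2,\qquad\|(N-\lambda)g_1\|_2\le\sigma_0/\lambda .
$$
From now on $g=g_1/\|g_1\|_2$. Then
\begin{equation}\label{reg}
g>0,\qquad(N+\lambda)g\ge0,\qquad(N-\lambda)^2g\ge0,\qquad\sigma:=\|(N-\lambda)g\|_2\le3\sigma_0 .
\end{equation}
It suffices to prove $\sigma\ge\lambda^{1/3}/23$, so we may assume $\sigma\le\lambda/2$. Also $\sigma>0$, since $\bE(N-\lambda)g=-\lambda\bE g\ne0$. Put $d\nu=g^2d\mu$ and $V=(N-\lambda)g/g$. Then $\nu$ is a probability measure, $\int V^2d\nu=\sigma^2$, and $V\ge-2\lambda$.

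\smallskip
\emph{Step 2. A Bochner inequality.} Write $u^i$ for the function $u$ with its $i$-th variable flipped, and $D_iu=u^i-u$. Thus $N=-\frac12\sum D_i$. Define
$$
r_i=\frac{g^i}g,\qquad\phi_i=\frac{r_i-1}{r_i+1},\qquad Z=\sum_ir_i\phi_i,\qquad W=\sum_i(r_i+1)\phi_i^2 .
$$
Since $2r_i\phi_i=(r_i+1)\phi_i^2+r_i-1$ and $\sum(r_i-1)=-2(\lambda+V)$, we have
\begin{equation}\label{WZ}
0\le W=2(\lambda+V+Z).
\end{equation}
Flipping the $i$-th variable preserves $gg^i$ and changes the signs of $\phi_i$ and $D_iu$. This gives two summation by parts formulas:
\begin{align}
\int uZ\,d\nu&=-\frac12\sum_i\bE\big[gg^i\phi_iD_iu\big],\label{div}\\
\mathcal D(u,v):=\sum_i\bE\big[gg^iD_iu\,D_iv\big]&=4\,\bE\big[vg\big(N(ug)-uNg\big)\big].\label{gs}
\end{align}
Because $N$ commutes with flips, \eqref{gs} gives $\mathcal D(r_i,\phi_i)=4\bE[gg^i\phi_iD_iV]$. Every term in the sum defining $\mathcal D(r_i,\phi_i)$ is nonnegative, since $\phi_i$ is an increasing function of $r_i$. The term in direction $i$ equals $2\bE(D_ig)^2$. Sum over $i$ and use $\sum\bE(D_ig)^2=4\langle Ng,g\rangle$ and \eqref{div}:
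$$
\frac\lambda2\le\lambda-\sigma\le\langle Ng,g\rangle\le-\int VZ\,d\nu .
$$

Put $U=\min(V,\lambda)$, so that $|U|\le2\lambda$, and let
$$
T=\sum_i\bE\big[gg^i|\phi_i|\,|D_iU|\big].
$$
By \eqref{WZ}, $-(V-U)Z\le(V-\lambda)_+(V+\lambda)\le V^2$. By \eqref{div}, $|\int UZ\,d\nu|\le T/2$. Therefore
\begin{equation}\label{boch}
\lambda/2\le\sigma^2+T/2 .
\end{equation}

\smallskip
\emph{Step 3. The estimate of $T$.} The function
$$
\vartheta(v)=\int_v^\infty(1+|y|/\sigma)^{-3/2}dy
$$
is decreasing and takes values in $(0,4\sigma)$. By \eqref{reg},
$$
N(Vg)-VNg=(N-\lambda)^2g-V^2g\ge-V^2g .
$$
Hence \eqref{gs} gives $-\mathcal D(V,\vartheta(V))\le16\sigma^3$. Put $\psi=(1+|U|/\sigma)^{3/2}$. On each edge
$$
-D_iV\,D_i\vartheta(V)\ge-D_iU\,D_i\vartheta(U)\ge\frac{(D_iU)^2}{\psi+\psi^i}.
$$
By the Cauchy--Schwarz inequality,
\begin{equation}\label{T}
T^2\le16\sigma^3\sum_i\bE\big[gg^i\phi_i^2(\psi+\psi^i)\big]\le32\sigma^3\int\psi W\,d\nu .
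\end{equation}

We bound the last integral with \eqref{WZ}. Since $1+|U|/\sigma\le3\lambda/\sigma$ and $\int V^2d\nu=\sigma^2$,
$$
\int\psi\,d\nu\le4,\qquad\int\psi|V|\,d\nu\le2\sqrt{3\lambda\sigma}\le3\lambda,\qquad|D_i\psi|\le3\sqrt{\lambda/\sigma^3}\,|D_iU| .
$$
Together with \eqref{div} these give $\int\psi W\,d\nu\le14\lambda+3\sqrt{\lambda/\sigma^3}\,T$. Now \eqref{T} reads
$$
T^2\le448\,\lambda\sigma^3+96\sqrt{\lambda\sigma^3}\,T,
$$
so $T\le101\sqrt{\lambda\sigma^3}$. Since also $\sigma^2\le\sqrt{\lambda\sigma^3}$, inequality \eqref{boch} yields $\lambda\le104\sqrt{\lambda\sigma^3}$. Thus $\sigma^3\ge\lambda/104^2\ge\lambda/23^3$.
\end{proof}

\subsection{Proof of Theorem \ref{narrow}}

Suppose that $[d,k]$ has no gap. Then Lemma \ref{moments} applies with $j=1$. Put $\lambda=(d+k)/2$ and apply Theorem \ref{unc} to $P_s|f_l|$, $s>0$. Let $l\to\infty$, using dominated convergence in the sums over levels, and then let $s\to0$. With \eqref{match} we obtain
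$$
\frac{\lambda^{2/3}}{70^2}\sum_a\pi_a\le\sum_a(a-\lambda)^2\pi_a=\sum_a(a-\lambda)^2\rho_a\le\frac{(k-d)^2}4\sum_a\rho_a .
$$
Since $\sum\rho_a=\sum\pi_a\ge1$, it follows that $k-d\ge d^{1/3}/35$. The second assertion is proved in Subsection \ref{exbent}. \qed

\begin{remark}
Differentiating at $t=0$ shows that a band with an $L^1$ gap satisfies the Poincar\'e inequality of \cite{LV} at the endpoint $\gamma=1$:
$$
c\|f\|_1\le\bE\big[(-\Delta f)\sgn f\big]-\bE\big[|\Delta f|\,\mathbf 1_{f=0}\big].
$$
So this inequality holds on intervals of any prescribed length, provided that they are high enough.
\end{remark}

\section{Counterexamples}\label{examples}

We use two observations. First, the ratio $\|P_tf\|_1/\|f\|_1$ is multiplicative for products of functions of disjoint variables. Second, $\delta_t(f)=2\,\bE\min(P_tf_+,P_tf_-)$, and the heat kernel of a fixed cube is $O(t^r)$ at Hamming distance $r$. Hence
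\begin{equation}\label{dist}
\operatorname{dist}\big(\{f>0\},\{f<0\}\big)\ge2j-1\quad\Longrightarrow\quad\delta_t(f)=O(t^j).
\end{equation}

\subsection{Counterexamples to smaller exponents in Theorems \ref{order} and \ref{gauss}}\label{exorder}

Let $r=2j-1$. On $\{-1,1\}^r$ take $f=\prod(1+x_i)-\prod(1-x_i)$, the function used in \cite{LV} for unrestricted spectra. Its levels are $1,3,\dots,r$, and it is supported at two opposite vertices. By \eqref{dist}, $\kappa([1,k])\ge j$ whenever $r\le k$.

For the stationary Ornstein--Uhlenbeck process $Y_t$ on the line, $\|P_ty^r\|_1\ge\bE[Y_0^r\sgn Y_t]$. So for $t\le1$
$$
\delta_t(y^r)\le2\,\bE\big[|Y_0|^r\mathbf 1_{Y_0Y_t<0}\big]\le C\int_\bR|y|^re^{-cy^2/t}\,dy=O(t^j).
$$
The product $(y_1\cdots y_d)^r$ has spectrum in $[d,rd]$. Thus $\kappa^G([d,k])\ge j$ whenever $rd\le k$.

\subsection{Counterexample to the spectral gap on bands of width $14\sqrt d$}\label{exbent}

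Let $l\ge1$, and index the $4^l$ coordinates of a cube by the points $v\in\mathbb F_2^{2l}$. The form $B(v)=v_1v_2+\dots+v_{2l-1}v_{2l}$ is bent: for every affine function $A$, the set $\{B+A=1\}$ has $(4^l\pm2^l)/2$ elements \cite[Chapter 14]{MS}. Hence the nonzero function
$$
F_l=\sum_{A\text{ affine}}x^{\{B+A=1\}}=x^{\{B=1\}}\sum_{A\text{ affine}}x^{\{A=1\}}
$$
has its spectrum on these two levels.

The characters in the last sum form a group, so the sum vanishes unless all of them equal $1$. For any set of one or two coordinates, some affine $A$ equals $1$ on exactly one of them. Therefore distinct points of the support of $F_l$ are at distance at least $3$; the support is the extended Hamming code. By \eqref{dist}, $\delta_t(F_l)=O(t^2)$. For example, $[6,10]$ has no gap on the cube, although it has one in Gauss space.

Now write a positive multiple of $4$ as $n=\sum_{l\ge1}a_l4^l$, with digits $0\le a_l\le3$. Multiply $a_l$ copies of each $F_l$, all in disjoint variables. The product has loss $O(t^2)$. Its levels are within $\frac12\sum a_l2^l\le\frac32\sqrt n$ of $n/2$, because
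$$
\Big(\sum_la_l2^l\Big)^2=\sum_la_l2^l\Big(a_l2^l+2\sum_{i<l}a_i2^i\Big)\le9n .
$$
Given $d$, take the least such $n$ with $(n-3\sqrt n)/2\ge d$. Then $n\le16d$, and $(n-3\sqrt n)/2<d+2$ by minimality. All levels lie between $d$ and $d+2+3\sqrt n\le d+14\sqrt d$, as required.

\subsection{Counterexample to a larger power in Theorem \ref{unc}}\label{exunc}

This example is a version of the amplitude squeezed states of quantum optics, for which the exponent is known; see for instance \cite{KY}. Fix a nonzero smooth $\chi\ge0$ with compact support, and put
$$
g(y)=e^{y^2/4}\chi\big(\lambda^{1/6}(y-2\sqrt\lambda)\big).
$$
Conjugation by $e^{y^2/4}$ turns the Ornstein--Uhlenbeck operator $N$ into $-\partial_y^2+y^2/4-1/2$ on $L^2(dy)$. On the support of $g$ we have $y^2/4-\lambda=O(\lambda^{1/3})$, and two derivatives of the second factor also cost $\lambda^{1/3}$. Hence $\|(N-\lambda)g\|_2\le C\lambda^{1/3}\|g\|_2$, with $C$ depending only on $\chi$. By Taylor's formula and the central limit theorem, the corresponding norms of $g\big((x_1+\dots+x_n)/\sqrt n\big)$ on the cube converge to these Gaussian norms.

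\subsection{Counterexample to the spectral gap in $L^\infty$}\label{exinfty}

Let $\Lambda$ contain two levels $a<b$ of the same parity. The polynomial $q(u)=(bu^a-au^b)/(b-a)$ satisfies $|q|\le1$ on $[-1,1]$, $q(1)=1$ and $q'(1)=0$. Define $f_n$ by replacing $u^a$ and $u^b$ with the averages of all monomials $x^S$ of degrees $a$ and $b$. Then $f_n(x)=q(\frac1n\sum x_i)+O(1/n)$ uniformly, so $\|f_n\|_\infty\to1$. On the other hand,
$$
P_tf_n(1,\dots,1)=q(e^{-t})=1-O(t^2).
$$
Thus $\Lambda$ has no dimension free gap in $L^\infty$. In particular, for $k-d\ge2$ the gap of Theorem \ref{narrow} does not extend to all translation invariant norms, unlike the fractional gap of \cite{LV}.

\end{document}
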